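# The overlap scaling limit on the de Almeida–Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overlaps of the Ising Sherrington–Kirkpatrick model, with Gaussian couplings, on its phase boundary in a nonzero external field. At every point of the de Almeida–Thouless line, we prove that the array $N^{1/3}(R_{j,k}-q)$ converges at a polynomial rate to a non-Gaussian array. The quenched law of $N^{1/3}(R_{1,2}-q)$ converges in distribution to a random probability measure, and $N^{2/3}\mathbb E\langle (R_{1,2}-q)^2\rangle$ has a positive limit.

After an explicit rescaling, the limit depends on the temperature and the field only through one number $\lambda$. Different values of $\lambda$ give arrays that are not rescalings of one another, and every $\lambda\in(0,1/2)$ occurs. The line therefore carries a continuum of universality classes. These results also hold for i.i.d. Gaussian fields, and convergence extends to a window of width $N^{-1/3}$ on both sides of the line.

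The proof uses no random matrix theory. It shows that adding one spin changes the law of the rescaled array by a summable amount. The limit satisfies the Schwinger–Dyson equations of the cubic replica action, but we do not obtain a closed formula for it.

## 1. Introduction and main results

For $\boldsymbol x,\boldsymbol y\in\Sigma_N=\{\pm1\}^N$, write $R(\boldsymbol x,\boldsymbol y)=(\boldsymbol x,\boldsymbol y)/N$. Let $H_N$ be the centered Gaussian process on $\Sigma_N$ with covariance $\frac N2R^2$. Let $h_1,\dots,h_N$ be independent copies of a random variable $h$, which may be a constant, independent of $H_N$. The Sherrington–Kirkpatrick (SK) Gibbs measure is proportional to
$$\exp\Big(\beta H_N(\boldsymbol x)+\sum_{i\le N}h_ix_i\Big).$$
We write $\langle\cdot\rangle$ for the average over independent samples $\boldsymbol x^1,\boldsymbol x^2,\dots$ from it, and $R_{j,k}=R(\boldsymbol x^j,\boldsymbol x^k)$.

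Let $z$ be an independent standard Gaussian and $X=h+\beta\sqrt q\,z$. The de Almeida–Thouless (AT) line [AT78] is defined by
$$q=\mathbb E\tanh^2X,\qquad \beta^2\,\mathbb E\operatorname{sech}^4X=1.\tag{1.1}$$
For a constant field it is the boundary of the replica symmetric phase [Ton02, Lop26].

At the endpoint $(\beta,h)=(1,0)$, Du and Huang [DH26b] proved that the quenched law of $N^{1/3}R_{1,2}$ converges, and expressed the limit through the $\mathsf{Airy}_1$ point process. This settled Talagrand's conjecture that $N^{2/3}\mathbb E\langle R_{1,2}^2\rangle$ has a limit [Tal11, Conjecture 11.7.5]. Their proof compares the model with the spherical SK model. That model has no transition in a nonzero field, so the comparison does not reach the other points of the line. We construct the scaling limit at all of those points.

**Definition 1.1.** A triple $(\beta,h,q)$ satisfying (1.1) is an *admissible critical point* if $h$ is sub-Gaussian, $\mathbb P(h\ne0)>0$, and the density $p$ of $X$ is such that
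$$x\mapsto\frac{p(x)+p(-x)}{\cosh x}\quad\text{is nonincreasing on }[0,\infty).\tag{1.2}$$

By Lemma 2.2, condition (1.2) follows from (1.1) whenever $h$ is a nonzero constant or a Gaussian with any mean and variance. In particular, every point of the usual AT line with $h\neq0$ is admissible. Set
$$\lambda=\frac{2\,\mathbb E[\tanh^2X\operatorname{sech}^4X]}{\mathbb E\operatorname{sech}^6X},\qquad \kappa=\beta^2(\mathbb E\operatorname{sech}^6X)^{1/3},\qquad \Phi^N_{jk}=\kappa N^{1/3}(R_{j,k}-q)\quad(j\ne k).\tag{1.3}$$

Throughout, arrays are symmetric with zero diagonal. A *test function of $r$ replicas* is a function $f$ of $(\Phi_{jk})_{j<k\le r}$ with $\|f\|_{C^3}<\infty$. As in [DH26b], $\langle\delta(\Phi^N_{12})\rangle$ is the quenched law of $\Phi^N_{12}$. Laws of random measures are compared in the $2$-Wasserstein distance $\mathcal W_2$ built over $(\mathcal P_2(\mathbb R),\mathbb W_2)$.

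**Theorem 1.2.** *At every admissible critical point there are a random array $\Phi$ and a random probability measure $\mathfrak P_\lambda$, whose laws depend only on $\lambda$, with the following properties.*

(a) *For every $r$ and $\varepsilon>0$ there is $C$ such that all test functions of $r$ replicas satisfy*
$$\big|\mathbb E\langle f(\Phi^N)\rangle-\mathbb Ef(\Phi)\big|\le C\|f\|_{C^3}N^{-1/6+\varepsilon}.$$

(b) *$\mathsf{Law}(\langle\delta(\Phi^N_{12})\rangle)\to\mathsf{Law}(\mathfrak P_\lambda)$ in $\mathcal W_2$.*

This gives the analogue of Talagrand's conjecture along the whole line. It also shows that $\mathfrak P_\lambda$ is not deterministic.

**Corollary 1.3.** *At every admissible critical point, $V_\lambda=\mathbb E\Phi_{12}^2$ lies in $(0,\infty)$, and*
$$\lim_{N\to\infty}N^{2/3}\,\mathbb E\langle(R_{1,2}-q)^2\rangle=\frac{V_\lambda}{\kappa^2},\qquad \lim_{N\to\infty}N^{2/3}\,\mathsf{Var}\langle R_{1,2}\rangle=\frac{V_\lambda}{3\kappa^2}.$$

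To describe the limit, put $\square x=x_{13}-x_{14}-x_{23}+x_{24}$ for an array $x$, and let $x^{\circ2}$ be its entrywise square. Given $r$, put $\sum_l^*G_l=\sum_{l\le r}G_l-rG_{r+1}$.

**Theorem 1.4.** *Let $\Phi$ be the limit at an admissible critical point.*

(a) *For every test function $f$ of $r\ge4$ replicas,*
$$\mathbb E\Big[f\,{\sum_l}^*\Phi_{1l}\Big]=0,\tag{1.4}$$
$$\mathbb E\Big[\square\nabla f+f\Big({\sum_l}^*(\Phi_{1l}-\Phi_{2l})(\Phi_{3l}-\Phi_{4l})+\lambda\,\square\Phi^{\circ2}\Big)\Big]=0.\tag{1.5}$$

(b) *For each $r$, the vector $(\Phi_{jk})_{j<k\le r}$ has a density. The array $\Phi$ is not Gaussian.*

(c) *Let $\Phi'$ be the limit at an admissible critical point with parameter $\lambda'$. If $\Phi'\overset{d}{=}c\,\Phi$ for some $c\in\mathbb R$, then $c=1$ and $\lambda'=\lambda$.*

Lemma 2.2 shows that each $\lambda\in(0,1/2)$ is attained both by a constant field and by a centered Gaussian field. These two models then have the same limit, while the limit changes along the line.

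### 1.1. Related work

Guerra and Toninelli [GT02] and Talagrand [Tal11] proved Gaussian overlap fluctuations of order $N^{-1/2}$ at high temperature. Toninelli [Ton02] proved that replica symmetry fails below the AT line. Replica symmetry up to the line was proved by Chen [Che21] for centered Gaussian fields. For constant fields it was proved by Lopatto [Lop26], after partial results including [JT17]. Kusuoka and Nakajima [KN26] obtained $\mathbb E\langle(R_{1,2}-q)^2\rangle=O(1/N)$ strictly inside the AT region.

In zero field, the critical overlap scale was found in [DH26a] and the limit law in [DH26b], which is the closest earlier work. Non-Gaussian couplings are studied in [Pei26], and the free energy in the critical window in [CLSX26]. We know of no earlier limit theorem for the overlap on the AT line in a nonzero field.

Physicists describe the transition in a field by a cubic action on arrays with vanishing row sums [BR80]. The number $\lambda$ is the ratio of its two coupling constants, and is also predicted to fix the dynamical exponents [PR13]. The use of a cubic action for finite-size scaling in zero field goes back to [PRS93]. Equations (1.4) and (1.5) are the constraint and the integration by parts formula for the action of [BR80], with zero replicas.

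Our tools are Talagrand's cavity expansions [Tal11], the comparison of $N$ and $N+1$ spins [ASS03], and the Guerra–Talagrand two-replica bound [Gue03, Tal06].

### 1.2. Proof ideas: adding one spin

Formally, $n$ replicas of the SK model give the array $\phi_{jk}=R_{j,k}/q-1$ the weight $e^{N\mathcal A(\phi)}$, and quenched averages correspond to $n=0$. On the AT line, the quadratic part of $\mathcal A$ involves only the row sums of $\phi$ and forces them to be small. What remains is a multiple of
$$S_\lambda(\phi)=\frac16\operatorname{Tr}\phi^3+\frac\lambda3\sum_{j<k}\phi_{jk}^3.\tag{1.6}$$
This form is homogeneous, so changing $N$ should only dilate $\phi$.

We prove this for the step from $N$ to $N+1$. A cavity expansion expresses the effect of the new spin through $S_\lambda$. Euler's identity and an approximate Schwinger–Dyson equation turn that term into a dilation, which the factor $N^{1/3}$ cancels. The error has order $\mathbb E\langle\phi_{12}^4\rangle+N^{-4/3}$, and we show that it is summable.

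The new spin may be taken from a different critical model with the same $\lambda$. Exchanging spins one at a time, as in Lindeberg's proof of the central limit theorem, then gives universality.

### 1.3. Proof ideas: the fourth moment

Let $D$ be the difference between the replica symmetric value and $\mathbb E\log Z$. The two-replica bound shows that an overlap deviation $x$ costs at least $cNx^3-2D$ in expected free energy. For $x\ll N^{-1/6}$, this cost is smaller than the $\sqrt N$ fluctuations of the free energy.

We therefore interpolate the constrained and unconstrained systems together, with shared cavity fields chosen so that their leading fluctuations cancel. This bounds the probability of the deviation by $C(D+\log^2N)/(Nx^3)$. Conversely, adding a spin changes $D$ by an amount controlled by overlap moments. Together the two estimates give $D\le N^{o(1)}$ and $\mathbb E\langle\phi_{12}^4\rangle\le N^{-7/6+o(1)}$.

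### 1.4. On the critical window

Fix an admissible critical point. Let $(\beta_N,h^{(N)},q_N)$ satisfy the first equation of (1.1), with the fields $h^{(N)}$ uniformly sub-Gaussian and
$$|\beta_N-\beta|+|q_N-q|+\mathbb W_1(h^{(N)},h)=O(N^{-1/3}).$$
Define $X_N$, $\kappa_N$ and $\Phi^N$ from these parameters. Assume that for some $b\in\mathbb R$,
$$\beta_N^2\kappa_N^{-2}N^{1/3}\big(\beta_N^2\,\mathbb E\operatorname{sech}^4X_N-1\big)=b+O(N^{-1/6}).\tag{1.7}$$
Positive $b$ corresponds to the spin glass side.

**Theorem 1.5.** *Under these assumptions, the conclusions of Theorem 1.2 hold with limits whose laws depend only on $(\lambda,b)$. The limit satisfies (1.4), and it satisfies (1.5) with $\lambda\square\Phi^{\circ2}$ replaced by $\lambda\square\Phi^{\circ2}+b\,\square\Phi$.*

Two questions remain open, already for $b=0$. We do not express the limit through the Airy process, and we do not prove that (1.4) and (1.5) determine it.

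### 1.5. Organization

- §2 introduces systems with several types of spins and proves the single-spin estimates.
- §3 bounds overlap deviations in terms of $D$.
- §4 computes the effect of adding one spin.
- §5 combines these inputs and proves the results above.

## 2. Inhomogeneous systems

This section sets up a class of models that is closed under exchanging spins between two critical points.

### 2.1. Types and regular systems

A *type* is a pair $\tau=(v,h)$, where $v>0$ and $h$ is a random field. Put $X=h+\sqrt v\,z$, $T=\tanh X$, $Y=1-T^2$, and
$$\mu=v\,\mathbb ET^2,\qquad \delta=v^2\,\mathbb EY^2-\mu,\qquad w=v^3\,\mathbb EY^3,\qquad \lambda_\tau=\frac{2\,\mathbb E[T^2Y^2]}{\mathbb EY^3},$$
$$\mathsf{RS}=\mathbb E\log\cosh X-\frac v2+\frac\mu4.$$

A *system* is a list of $N$ types, with independent fields $h_i$. Let $M=\sum\mu_i$, $\Delta=\sum\delta_i$, $L=\sum w_i$, and
$$\rho(\boldsymbol x,\boldsymbol y)=\frac1M\sum_iv_ix_iy_i.$$
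Its Hamiltonian $H$ is centered Gaussian with covariance $\frac M2\rho^2$, and
$$Z=2^{-N}\sum_{\boldsymbol x}\exp\Big(H(\boldsymbol x)-\tfrac12\mathbb EH(\boldsymbol x)^2+\sum_ih_ix_i\Big).$$
For $j\neq k$ set $\phi_{jk}=\rho(\boldsymbol x^j,\boldsymbol x^k)-1$, and define
$$\Phi=L^{1/3}\phi,\qquad b=\Delta L^{-2/3},\qquad D=\sum_i\mathsf{RS}_i-\mathbb E\log Z.$$

The SK model is the system whose types all equal $(\beta^2q,h)$. In that case $\mu=\beta^2q^2$ and $\rho=R/q$. The array $\Phi$ is the one in (1.3), and $b$ is the left side of (1.7). The AT condition is $\delta=0$.

Fix two admissible critical points with the same $\lambda$, possibly equal, and call their types the *base types*. Fix also $K<\infty$. A system of size $N$ is *regular* if it has at most two distinct types, and each of them satisfies the following.

- The field has sub-Gaussian norm at most $K$.
- For some base type $(v^0,h^0)$, we have $|v-v^0|+\mathbb W_1(h,h^0)\le KN^{-1/3}$.

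Subsystems of a regular system are regular. In a large regular system,
$$M,L\asymp N,\qquad \delta_i=O(N^{-1/3}),\qquad \lambda_{\tau_i}=\lambda+O(N^{-1/3}).$$
Moreover $\rho$ is bounded and takes at most $(N+1)^2$ values.

From now on $N$ is large. Constants may depend on the base types, on $K$, and on the number of replicas involved. All error terms are uniform over regular systems.

### 2.2. Scalar estimates

Let $X_t$ solve $dX_t=\tanh X_t\,dt+dB_t$ with $X_0=X$, where $B$ is a Brownian motion. If $\varphi_t$ is the heat kernel, the transition density is $e^{-t/2}\varphi_t(y-x)\cosh y/\cosh x$. Itô's formula gives
$$\frac{d}{dt}\mathbb E\tanh^2X_t=\mathbb E\operatorname{sech}^4X_t.\tag{2.1}$$
For $u\geq1$, define $g(u)=v\,\mathbb E\tanh^2X_{v(u-1)}-\mu u$. For $|u|\le1$, let $z,z'$ be standard Gaussians with correlation $u$, and define
$$g(u)=v\,\mathbb E[\tanh(h+\sqrt vz)\tanh(h+\sqrt vz')]-\mu u.$$
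The sign of $g$ is the usual criterion for replica symmetry, which underlies [JT17, Che21, Lop26]. We claim no novelty for that sign or for the comparison of $h$ with $v$ below. Proofs are included because we need strict inequalities.

**Lemma 2.1.** *For a base type, $0<\lambda<2/3$. Moreover $g>0$ on $[-1,1)$, $g(1)=0$, and $g<0$ on $(1,\infty)$.*

*Proof.* On $[-1,1]$, the Hermite expansion gives $g(u)=\sum_kc_ku^k-\mu u$. Here $c_k\ge0$, $\sum c_k=\mu$, and $\sum kc_k=v^2\mathbb EY^2=\mu$. Hence
$$g(u)=\sum_{k\ge2}c_k\big(u^k-1-k(u-1)\big).$$
This is positive for $u<1$, because $\tanh$ is not affine.

Let $k_0$ be half the function in (1.2), and $k_t=k_0*\varphi_t$. Each $k_t$ is even, integrable, and nonincreasing on $[0,\infty)$. Therefore
$$\int k_t\,(\operatorname{sech}^3)''=-\int k_t'\,(\operatorname{sech}^3)'<0.\tag{2.2}$$
By the heat equation, $\mathbb E\operatorname{sech}^4X_t=e^{-t/2}\int k_t\operatorname{sech}^3$ is strictly decreasing. Then (2.1) and $\delta=0$ give $g'<0$ on $(1,\infty)$.

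Finally, $(\operatorname{sech}^3)''=9\operatorname{sech}^3-12\operatorname{sech}^5$, so (2.2) at $t=0$ says that $9\,\mathbb EY^2<12\,\mathbb EY^3$. Since $\mathbb EY^2=(1+\lambda/2)\mathbb EY^3$, we get $\lambda<2/3$. Positivity of $\lambda$ is immediate. ∎

**Lemma 2.2.** *If $h$ is a nonzero constant or a nondegenerate Gaussian, then (1.1) implies (1.2). Every $\lambda\in(0,1/2)$ is attained by a constant field and by a centered Gaussian field.*

*Proof.* We may take $X\sim\mathcal N(h_0,V)$ with $h_0\ge0$ and $V\ge v$. The function $\Theta(h_0)=V\mathbb EY^2-\mathbb ET^2$ is strictly decreasing on $[0,\infty)$, and (1.1) gives $\Theta(h_0)\ge0$.

When $h_0=V$, the variable $|X|$ has the law of $|X_V|$ for the diffusion started at $0$. For that diffusion $\mathbb E\operatorname{sech}^4X_t$ is strictly decreasing, by (2.2) with $k_t=\varphi_t$. Integrating (2.1) gives $\Theta(V)<0$. Thus $h_0<V$. The function in (1.2) is proportional to $e^{-x^2/2V}\cosh(h_0x/V)/\cosh x$, so it is nonincreasing.

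The strict Gaussian Poincaré inequality gives $\Theta(0)>0$. For each $V>0$ we therefore obtain two critical types, each with $q=\mathbb ET^2$ and $\beta^2=v/q$.

- Take $v=V$ and the constant field $h_0(V)\in(0,V)$ at which $\Theta$ vanishes.
- Take $h_0=0$, $v=\mathbb ET^2/\mathbb EY^2<V$, and $h\sim\mathcal N(0,V-v)$.

In both cases $\lambda$ is continuous in $V$ and tends to $0$ as $V\to0$. As $V\to\infty$ we have $h_0(V)/V\to0$, since otherwise $\Theta\to-1$ along a subsequence. Dominated convergence then gives
$$\lambda\to\frac{2\int\tanh^2\operatorname{sech}^4}{\int\operatorname{sech}^6}=\frac12.\qquad∎$$

### 2.3. The action of one spin

For $n\times n$ arrays, write $\phi\cdot\psi=\sum_{j<k}\phi_{jk}\psi_{jk}$ and $|\phi|^2=\phi\cdot\phi$. Let $s_j=\sum_k\phi_{jk}$ be the row sums, and $\bar s=\sum_js_j$.

Given $X$, let $\epsilon_1,\dots,\epsilon_n$ be independent signs with mean $T$. Set $e_{jk}=v\epsilon_j\epsilon_k-\mu$, so that $\mathbb Ee=0$. The *action* of the type is
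$$\mathcal A(\phi)=\frac12\mathbb E(\phi\cdot e)^2+\frac16\mathbb E(\phi\cdot e)^3-\frac\mu2|\phi|^2.$$

**Lemma 2.3.** *Let $\alpha=v^2\mathbb E[T^2Y]>0$ and $\gamma=v^2\mathsf{Var}(T^2)$. The covariance operator of $e$ is $(\mu+\delta)I+B$, where*
$$(B\phi)_{jk}=\alpha(s_j+s_k)+\frac\gamma2\bar s.$$
*Moreover,*
$$\mathcal A(\phi)=\frac\delta2|\phi|^2+wS_{\lambda_\tau}(\phi)+\frac12\phi\cdot B\phi+\sum_js_jP_j(\phi).\tag{2.3}$$
*Here the $P_j$ are quadratic forms. Their coefficients are bounded and depend only on the type and on which indices coincide.*

*Proof.* With $\hat\epsilon_j=\epsilon_j-T$,
$$\sum_{j<k}\phi_{jk}\epsilon_j\epsilon_k=\sum_{j<k}\phi_{jk}\hat\epsilon_j\hat\epsilon_k+T\sum_js_j\hat\epsilon_j+\frac{T^2}2\bar s.\tag{2.4}$$
Given $X$, the first two terms are centered and orthogonal, with variances $Y^2|\phi|^2$ and $T^2Y\sum s_j^2$. This gives the covariance.

Only triangles and triple edges contribute to the conditional third moment of the first term, which equals
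$$Y^3\operatorname{Tr}\phi^3+4T^2Y^2\sum_{j<k}\phi_{jk}^3.$$
Every other contribution to $\mathbb E(\phi\cdot e)^3$ contains a row sum. ∎

## 3. Overlap deviations and the free energy

The goal of this section is the following proposition.

**Proposition 3.1.** *There are $x_0,C_0>0$ such that the following hold for regular systems.*

(a) *$0\le D=o(N)$.*

(b) *With $x_*=C_0\big((D+\sqrt N\log N)/N\big)^{1/3}$, we have $\mathbb E\langle\mathbb 1\{|\phi_{12}|\ge x_*\}\rangle\le N^{-10}$.*

(c) *For $N^{-1/3}\log N\le x\le x_0$,*
$$\mathbb E\langle\mathbb 1\{x\le|\phi_{12}|\le2x\}\rangle\le\frac{C_0(D+\log^2N)}{Nx^3}.$$

### 3.1. A simultaneous two-replica bound

Fix $m\in(0,1/2]$ and a positive semidefinite $2\times2$ matrix $Q_*$. A *trial* is a triple $\pi=(u,Q,\Lambda)$ with $u,\Lambda\in\mathbb R$, $Q\succeq Q_*$ and $Q_{11}=Q_{22}$.

For a given type, let
$$(X^1,X^2)=(h,h)+\sqrt v(\zeta_*+\zeta),$$
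where $\zeta_*\sim\mathcal N(0,Q_*)$ and $\zeta\sim\mathcal N(0,Q-Q_*)$ are independent. Write $\mathbb E'$ for expectation over $\zeta$ alone, and $\|\cdot\|$ for the Frobenius norm. Define
$$\begin{aligned}\Psi(\pi)={}&\frac1m\log\mathbb E'\Big(\frac14\sum_{\sigma,\sigma'=\pm1}e^{X^1\sigma+X^2\sigma'+v\Lambda\sigma\sigma'}\Big)^m-vQ_{11}\\&+\mu\Big(\frac{u^2}2-(Q_{12}+\Lambda)u+\frac{1-m}4\|Q\|^2+\frac m4\|Q_*\|^2\Big).\end{aligned}$$
This is a function of $(h,\zeta_*)$. Let $\Psi_i(\pi)$ be its version for spin $i$. The pairs $(h_i,\zeta_{*,i})$ are independent over $i$ and shared by all trials.

Put $Z_\pi=Z^2\langle\mathbb 1\{\rho(\boldsymbol x^1,\boldsymbol x^2)=u\}\rangle$. If $\Lambda=0$ and all entries of $Q$ equal $u$, we may instead declare the trial *free* and put $Z_\pi=Z^2$.

**Lemma 3.2.** *For every system, every finite family of trials, and all real numbers $k_\pi$,*
$$\mathbb E\log\sum_\pi e^{k_\pi}Z_\pi\le\frac1m\mathbb E\log\sum_\pi\exp\Big(mk_\pi+m\sum_i\Psi_i(\pi)\Big).$$

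*Proof.* Let $\rho_0=\rho(\boldsymbol x,\boldsymbol x)$, and set
$$c_\pi=\frac M2(\rho_0-Q_{11})^2+\frac M2(u-Q_{12})^2-\frac{mM}4(\|Q\|^2-\|Q_*\|^2).$$
On pairs of configurations, consider the Hamiltonian
$$\sum_{l=1}^2\Big(\sqrt t\,H(\boldsymbol x^l)+\sum_i\big(h_i+\sqrt{(1-t)v_i}\,(\zeta_{*,i}+\zeta_{\pi,i})_l\big)x_i^l\Big)+k_\pi+(1-t)c_\pi-\frac M2\rho_0^2.$$
Let $Z_\pi(t)$ be its partition function, normalized by $4^{-N}$, and restricted to overlap $u$ unless $\pi$ is free. Set $\varphi(t)=m^{-1}\mathbb E\log\sum_\pi\mathbb E'Z_\pi(t)^m$.

Sample $(\pi,\zeta_\pi)$ with weight proportional to $Z_\pi(t)^m$, and then sample a pair from the corresponding Gibbs measure. Let $\rho$ be the overlap within this pair. Let $\boldsymbol\rho$ be its $2\times2$ overlap matrix with a second pair drawn using the same $(\pi,\zeta_\pi)$. Let $\tilde{\boldsymbol\rho}$ be that matrix when $(\pi,\zeta_\pi)$ is resampled. Gaussian integration by parts gives
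$$\varphi'(t)=\frac M4\mathbb E\Big[2(\rho-Q_{12})^2-2(u-Q_{12})^2-(1-m)\|\boldsymbol\rho-Q\|^2-m\|\tilde{\boldsymbol\rho}-Q_*\|^2\Big].$$

For a constrained trial the first two terms cancel. For a free trial, the four configurations defining $\boldsymbol\rho$ are conditionally i.i.d. The first three terms then contribute $2-4(1-m)\le0$ times the mean of $(\rho-u)^2$. Hence $\varphi(1)\le\varphi(0)$.

At $t=1$, use $(\sum a_\pi^m)^{1/m}\ge\sum a_\pi$. At $t=0$, bound the indicator of $\{\rho=u\}$ by $e^{\Lambda M(\rho-u)}$ and factor over the spins. ∎

With a single trial, the lemma gives
$$\mathbb E\log\langle\mathbb 1\{\rho=u\}\rangle\le2D+\sum_i\big(\mathbb E\Psi_i(\pi)-2\mathsf{RS}_i\big).\tag{3.1}$$
The variable $\log\langle\mathbb 1\{\rho=u\}\rangle$ is $C\sqrt N$-Lipschitz in the standard Gaussian couplings and $4$-Lipschitz in each $h_i$. By Gaussian concentration and the sub-Gaussian Azuma inequality, it has sub-Gaussian tails with variance proxy $CN$. Consequently,
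$$\mathbb E\log\langle\mathbb 1\{\rho=u\}\rangle\le-2\sqrt N\log N\quad\Longrightarrow\quad\mathbb E\langle\mathbb 1\{\rho=u\}\rangle\le N^{-13}.\tag{3.2}$$

### 3.2. Macroscopic deviations

This subsection follows Talagrand's scheme [Tal06]. For $t\in(0,1]$, let $\tau_t=(tv,\,h+\sqrt{(1-t)v}\,z')$, with $z'$ an independent standard Gaussian. Replacing every type $\tau$ by $\tau_t$ leaves $\rho$ and the law of $X$ unchanged.

Take $m=1/2$. With $\bar u=\max(1,|u|)$, let
$$Q=\begin{pmatrix}\bar u&u\\u&\bar u\end{pmatrix},\qquad Q_*=Q/\bar u.$$
Let $\Gamma(t,u,\Lambda)$ be the value of $\mathbb E\Psi-2\mathsf{RS}$ for the type $\tau_t$ and the trial $(u,Q,\Lambda/t)$. Explicitly,
$$\Gamma=2\,\mathbb E\log\mathbb E'\Big(\frac14\sum_{\sigma,\sigma'}e^{X^1\sigma+X^2\sigma'+v\Lambda\sigma\sigma'}\Big)^{1/2}-2\,\mathbb E\log\cosh X-tv(\bar u-1)-\mu\Lambda u.$$
This extends continuously to $t=0$, and $|\partial_\Lambda^2\Gamma|\le C$.

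The Cauchy–Schwarz inequality gives $\Gamma(t,u,0)\le0$. The inequality is strict if $u<-1$ and $t>0$. Indeed, $X^1+X^2$ is then twice the field of $\tau_t$, so with positive probability $\cosh X^1/\cosh X^2$ is not constant in $\zeta$. If instead $u\ge-1$ or $t=0$, the transition density in §2.2 gives
$$\partial_\Lambda\Gamma(t,u,0)=g\big(1+t(u-1)\big)-(1-t)\mu(u-1).\tag{3.3}$$
For a base type, Lemma 2.1 shows that each of the two terms either vanishes or has the sign of $1-u$.

*Proof of Proposition 3.1(a).* Let $D(t)$ be the value of $D$ for the types $\tau_t$. Then $D(0+)=0$, and integration by parts gives $D'(t)=\frac M4\mathbb E\langle\phi_{12}^2\rangle_t$. Thus $D\ge0$.

Replacing each type by its base type changes $D$ by $O(N^{2/3})$. So we may assume that all types are base types. For $t\in[0,1]$ and $|u|\le C$, there is a $\Lambda$ for which both base types satisfy
$$\Gamma(t,u,\Lambda)\le-c(1-t)^2(u-1)^2.$$
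For $u\ge-1$ this follows from (3.3). For $u\le-1$ it follows by compactness, since at each $(t,u)$ some common $\Lambda$ makes both values negative.

By (3.1) and (3.2),
$$D'(t)\le C(1-t)^{-2}\big(D(t)+\sqrt N\log N\big).$$
Grönwall's inequality gives $D(1-\varepsilon)=o(N)$ for each $\varepsilon>0$. Finally, $D(1)\le D(1-\varepsilon)+C\varepsilon N$. ∎

The compactness argument also applies at $t=1$, away from $u=1$, and $\Gamma$ is continuous in the type. Hence for each $\eta>0$, regular systems satisfy
$$\mathbb E\log\langle\mathbb 1\{\rho=u\}\rangle\le2D-c_\eta N\qquad\text{when }|u-1|\ge\eta.\tag{3.4}$$

### 3.3. Small deviations

Let $x,y,d$ be small, with $x,d\ge0$ and $y+2x\ge0$. Let all entries of $Q_*$ equal $1-x$. Define the trial $\pi(y,d)$ by
$$u=1+y,\qquad Q=Q_*+\begin{pmatrix}a_1&a_2\\a_2&a_1\end{pmatrix},\qquad \Lambda=u-Q_{12},$$
where $a_1+a_2=(y+2x)/(1-m)$ and $a_1-a_2=d$.

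**Lemma 3.3.** *Suppose that $|y|,d\le2x$ and $|\delta|\le x$. Put $a=(y+d)/2$, $c=(y-d)/2$, and*
$$P(a,c)=\tfrac23a^3-2a^2c+\lambda_\tau\,ac(a+c).$$
*Then, uniformly in $m\in(0,1/2]$,*
$$\mathbb E\Psi(\pi(y,d))-2\mathsf{RS}=\delta ac+wP(a,c)+O(a^4+c^4+mx^3).\tag{3.5}$$
*For two such trials with the same $x$ and $m$, the values of $\Psi$ differ by at most $Cx^2$, uniformly in $(h,\zeta_*)$.*

*Proof.* We first expand to second order for general $m$, and then to third order at $m=0$.

Let $X_*=h+\sqrt{v(1-x)}\,z$, with $T_*,Y_*$ defined accordingly. Put $\Xi=x^2+(x+y)^2-(1-m)(a_1^2+a_2^2)$. Substituting the trial gives
$$\Psi=2\log\cosh X_*-v(1-x)+\frac\mu2(1-\Xi)+\mathcal F,$$
$$\mathcal F=\frac1m\log\mathbb E'\Big(\mathbb E_\epsilon\,e^{\sqrt v(\zeta_1\epsilon_1+\zeta_2\epsilon_2)-va_1+v\Lambda\epsilon_1\epsilon_2}\Big)^m,$$
where $\epsilon_1,\epsilon_2$ are independent signs with mean $T_*$. By the heat equation, $\mathcal F$ is smooth in $(m,x,y,d,X_*)$, up to $m=0$ and up to the boundary of the parameter range. Its derivatives are bounded uniformly in $X_*$. Its Taylor coefficients in $(a_1,a_2,\Lambda)$ at the origin are polynomials in $m$, so they can be computed at positive integers $m$.

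For such $m$, the quantity $m\mathcal F$ is the logarithm of $\mathbb E_\epsilon\exp(v\sum_{j<k\le2m}\psi_{jk}\epsilon_j\epsilon_k)$. Each row of $\psi$ contains $a_2+\Lambda$ once, and each of $a_1,a_2$ exactly $m-1$ times. The first two cumulants are given by (2.4). With our parameters, the row sum $a_2+\Lambda+(m-1)(a_1+a_2)$ equals $-x$. Therefore
$$\mathcal F=-vxT_*^2+v^2x^2T_*^2Y_*+\frac{v^2}2Y_*^2(\Xi-x^2)+O(x^3).$$
The first-order term does not depend on $(y,d)$. This proves the last assertion of the lemma.

Let $\chi=\mathbb E[Y^2-2T^2Y]$. The heat equation gives $\mathbb ET_*^2=\mathbb ET^2-vx\chi+O(x^2)$ and
$$2\,\mathbb E\log\cosh X_*+vx=2\,\mathbb E\log\cosh X+\mu x-\tfrac12v^2x^2\chi+O(x^3).$$
Adding these terms, the second-order Taylor polynomial of $\mathbb E\Psi-2\mathsf{RS}$ in $(x,y,d)$ is $\delta\Xi/2$, for every $m$. Thus $\partial_m\mathbb E\Psi=O(|\delta|x^2+x^3)=O(x^3)$. It remains to prove (3.5) at $m=0$.

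At $m=0$ we have $Q_{11}=1+a$, $Q_{12}=1+c$ and $\Lambda=a$. So $\mathbb E\Psi-2\mathsf{RS}=G(a,c)-G(0,0)-\mu ac$, where
$$G(a,c)=\mathbb E\log\sum_{\sigma,\sigma'}e^{X^1\sigma+X^2\sigma'+va\sigma\sigma'}-va.$$
Write $T_l=\tanh X^l$, $Y_l=1-T_l^2$ and $\eta=\tanh(va)$. Integration by parts gives
$$\partial_cG=v\,\mathbb E\frac{\eta Y_1Y_2}{(1+\eta T_1T_2)^2},\qquad(\partial_a-\partial_c)G=-\frac v2\,\mathbb E\frac{(1-\eta)^2(T_1-T_2)^2}{(1+\eta T_1T_2)^2}.$$
Represent $X^{1},X^2$ as $h+\sqrt{v(1+y/2)}\,z\pm\sqrt{vd/2}\,z'$. Put $p_3=\mathbb EY^3$ and $\ell=|a|+|c|$. Taylor expansion, with $2\,\mathbb E[T^2Y^2]=\lambda_\tau p_3$, yields
$$\begin{aligned}\mathbb EY_1Y_2&=\mathbb EY^2+vp_3\big((2\lambda_\tau-1)y-d\big)+O(\ell^2),\\ \mathbb E(T_1-T_2)^2&=2vd\,\mathbb EY^2+2v^2p_3d\big((2\lambda_\tau-1)y+(\lambda_\tau-1)d\big)+O(\ell^3),\\ \mathbb E(1+T_1T_2)(T_1-T_2)^2&=2v(1+\lambda_\tau)p_3d+O(\ell^2).\end{aligned}$$
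Up to $O(\ell^3)$, we obtain
$$\begin{aligned}\partial_cG&=(\mu+\delta)a+wa\big((\lambda_\tau-2)a+2\lambda_\tau c\big),\\(\partial_a-\partial_c)G&=-(\mu+\delta)d+wd\big((4-\lambda_\tau)a-\lambda_\tau c\big).\end{aligned}$$
These are the corresponding derivatives of $(\mu+\delta)ac+wP(a,c)$. Integrating from the origin proves (3.5). ∎

*Proof of Proposition 3.1(b) and (c).* Choose $d(y)=0$ for $y\ge0$, and $d(y)=(1-\lambda/2)|y|$ for $y<0$. When $\lambda_\tau=\lambda$, this gives
$$P=-\Big(\frac16-\frac\lambda4\Big)y^3\quad(y\ge0),\qquad P=-\Big(\frac{\lambda^2}8-\frac{\lambda^3}{48}\Big)|y|^3\quad(y<0).$$
Both coefficients in parentheses are positive by Lemma 2.1. Hence there are $c_1,x_0>0$ such that
$$\sum_i\big(\mathbb E\Psi_i(\pi(y,d(y)))-2\mathsf{RS}_i\big)\le-4c_1Nx^3\tag{3.6}$$
whenever $N^{-1/3}\log N\le x\le x_0$, $x\le|y|\le2x$ and $m\le1/\log N$.

By (3.1), (3.4) and (3.6), for all $|y|\geq N^{-1/3}\log N$,
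$$\mathbb E\log\langle\mathbb 1\{\phi_{12}=y\}\rangle\le2D-cN|y|^3.$$
Part (b) follows from (3.2) and a union bound.

For (c), take $m=\log^2N/(Nx^3)\le1/\log N$. Apply Lemma 3.2 to the following family.

- For each possible value $y$ of $\phi_{12}$ with $x\le|y|\le2x$, use $\pi_y=\pi(y,d(y))$, with $k=c_1Nx^3$.
- Use also $\pi_\circ=\pi(2mx/(1-2m),0)$, with $k=0$. Here $a_1=a_2=x/(1-2m)$ and $\Lambda=0$, so we may declare this trial free.

By (3.5), $\sum_i(\mathbb E\Psi_i(\pi_\circ)-2\mathsf{RS}_i)=O(mNx^3)=O(\log^2N)$. Set
$$U_y=c_1Nx^3+\sum_i\big(\Psi_i(\pi_y)-\Psi_i(\pi_\circ)\big).$$
By (3.6), $\mathbb EU_y\le-2c_1Nx^3$. The summands are independent, and Lemma 3.3 bounds them by $Cx^2$. Hoeffding's lemma gives
$$\mathbb Ee^{mU_y}\le\exp(-2c_1mNx^3+Cm^2Nx^4)\le e^{-c_1\log^2N}.$$
Let $\mathsf p=\langle\mathbb 1\{x\le|\phi_{12}|\le2x\}\rangle$. Lemma 3.2 now yields
$$\mathbb E\log\big(1+e^{c_1Nx^3}\mathsf p\big)\le2D+C\log^2N+\frac1m\sum_y\mathbb Ee^{mU_y}\le2D+C'\log^2N.$$
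By concavity of the logarithm, the left side is at least $c_1Nx^3\,\mathbb E\mathsf p$. ∎

## 4. Adding one spin

Put $\mathcal E_p=N^{-p/3}+\mathbb E\langle|\phi_{12}|^p\rangle$. This section proves the following proposition.

**Proposition 4.1.** *Let $\mathcal S'$ be a regular system, and let $\mathcal S$ be obtained by deleting one spin. Mark the quantities belonging to $\mathcal S'$ with a prime.*

(a) *$|D'-D|\le C(\mathcal E_4+N^{-1/3}\mathcal E_2)$.*

(b) *For each test function with $\|f\|_{C^3}\le1$, there is a quantity $J=J_f(\mathcal S)$ such that*
$$\mathbb E\langle f(\Phi')\rangle'-\mathbb E\langle f(\Phi)\rangle=\tfrac12(b'-b)J+O(\mathcal E_4).$$
*It satisfies $|J|\le CN^{2/3}\mathcal E_2$ and $|J'-J|\le CN^{2/3}\mathcal E_3$.*

On the AT line $b=b'=0$, so only the error term remains in (b).

### 4.1. Replica sums

Fix replicas $1,\dots,r$. A *replica sum* is a finite linear combination of expressions $\sum_{j_1,\dots,j_p=1}^nG_{j_1\dots j_p}$. Each summand is a function of the fixed replicas and of the replicas $j_1,\dots,j_p$. We require that it not depend on $n$, and that it be covariant under permutations of $\{r+1,\dots,n\}$.

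Group the terms of a replica sum $\mathcal X$ according to which indices coincide. By exchangeability, for large $n$,
$$\mathbb E\langle\mathcal X\rangle=\sum_\sigma(n-r)(n-r-1)\cdots(n-r-k_\sigma+1)\,\mathbb E\langle G_\sigma\rangle,$$
where the pattern $\sigma$ has $k_\sigma$ new indices. **Define $[\mathcal X]$ as the value of this polynomial at $n=0$.** For example,
$$\Big[f\sum_{l\le n}\phi_{1l}\Big]=\mathbb E\Big\langle f\,{\sum_l}^*\phi_{1l}\Big\rangle.$$
The bracket is a finite linear combination of ordinary Gibbs averages. We use three consequences of its definition.

1. An algebraic identity valid for all large $n$ may be used inside a bracket.
2. We may group only some of the summation indices. So an estimate proved for fixed indices may be summed over those indices, at the cost of a constant factor.
3. If $r=0$ and there is at least one summation index, every coefficient is divisible by $n$. Then $[\mathcal X/n]$ is defined and obeys the same rules.

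Let $\omega=N^{-1/3}+\max|\phi_{jk}|$, where the maximum is over the boundedly many replicas in the term at hand. A replica sum whose summands are $O(\omega^p)$ has bracket $O(\mathcal E_p)$. A function $G$ of finitely many entries of $\phi$ has *order $p$* if $|\nabla^lG|\le CN^{l/3}\omega^p$ for $l=0,1,2$.

### 4.2. The cavity expansion

Let $\epsilon$ be the additional spin of $\mathcal S'$, of type $\tau$, and let $e_{jk}=v\epsilon_j\epsilon_k-\mu$. Then
$$\phi'=\phi+\frac{e-\mu\phi}{M'}.\tag{4.1}$$
Let $[\cdot]_0$ be the bracket for the product of the Gibbs measure of $\mathcal S$ with the independent spin of §2.3. Set
$$\mathcal K=\phi\cdot e-\frac\mu2|\phi|^2+\frac{|e-\mu\phi|^2}{2M'}.$$

**Lemma 4.2.** *We have $\mathcal E_p'\asymp\mathcal E_p$. If $G$ is a function of finitely many replicas of $\mathcal S'$ and $|G|\le C\omega^p$, then for each fixed $d\ge1$,*
$$[G]'=\sum_{l<d}\frac{[G\mathcal K^l]_0}{l!}+O(\mathcal E_{p+d}).\tag{4.2}$$
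*Moreover,*
$$D-D'=\sum_{l=1}^3\frac{[\mathcal K^l/n]_0}{l!}+O(\mathcal E_4).\tag{4.3}$$

*Proof.* Interpolate linearly, with parameter $t$, between the covariances
$$\frac M2\rho^2+v\epsilon_1\epsilon_2\qquad\text{and}\qquad\frac{M'}2\rho'^2+\frac\mu2.$$
As in the definition of $Z$, subtract half the variance from the Hamiltonian. The constant $\mu/2$ does not affect the Gibbs measure at $t=1$.

The difference of the two covariances is constant on the diagonal. By (4.1), its value on replicas $j\ne k$ is the $(j,k)$ summand $\mathcal K_{jk}$ of $\mathcal K$, and $\mathcal K_{jk}=O(\omega)$. For a function of $r$ replicas, integration by parts gives
$$\frac d{dt}\mathbb E\langle G\rangle_t=\mathbb E\Big\langle G\Big(\sum_{j<k\le r}\mathcal K_{jk}-r\sum_{j\le r}\mathcal K_{j,r+1}+\frac{r(r+1)}2\mathcal K_{r+1,r+2}\Big)\Big\rangle_t=[G\mathcal K]_t.$$
By iteration, the $l$-th derivative is $[G\mathcal K^l]_t$. Since $\mathcal K_{jk}$ is bounded, Grönwall's inequality shows that averages of a nonnegative function at different times are comparable. This proves $\mathcal E_p'\asymp\mathcal E_p$, and Taylor's theorem gives (4.2).

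The expected log partition function equals $\mathbb E\log Z+\mathbb E\log\cosh X-v/2$ at $t=0$. It equals $\mathbb E\log Z'-\mu/4$ at $t=1$. Its increment is therefore $D-D'$. Its derivative is $-\frac12\mathbb E\langle\mathcal K_{12}\rangle_t=[\mathcal K/n]_t$, and (4.3) follows. ∎

### 4.3. Approximate Schwinger–Dyson equations

Let $\bar{\mathcal A},\bar B,\bar\alpha,\bar\gamma$ be the sums of $\mathcal A,B,\alpha,\gamma$ over the spins of a regular system. Note that $\bar\alpha\asymp N$ and $\bar\gamma=O(N)$.

**Lemma 4.3.** *If $G$ has order $p$ and $j\ne k$, then*
$$\Big[G\,\partial_{jk}\bar{\mathcal A}+\big((I+\bar B/M)\nabla G\big)_{jk}\Big]=O(N\mathcal E_{p+3}).\tag{4.4}$$

*Proof.* Call the system $\mathcal S'$, and delete one of its spins. For that spin, put
$$U(\phi)=\mu\phi_{jk}+\partial_{jk}\mathcal A(\phi)=\mathbb E\Big[e_{jk}\Big(\phi\cdot e+\tfrac12(\phi\cdot e)^2\Big)\Big].$$
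By (4.1) and Taylor's theorem,
$$\big[G(\phi')(e_{jk}-U(\phi'))\big]'=\big[G(\phi)(e_{jk}-U(\phi))\big]'+\frac1{M'}\big[(\nabla G(\phi)\cdot e)\,e_{jk}\big]'+O(\mathcal E_{p+3}).$$

Apply (4.2) with $d=3$ to the first bracket on the right, and average over the independent spin. By the definition of $U$ and $\mathbb Ee=0$, the average of $(e_{jk}-U)(1+\mathcal K+\mathcal K^2/2)$ has summands of size $O(\omega^3)$. So this bracket is $O(\mathcal E_{p+3})$.

Apply (4.2) with $d=1$ to the second bracket, and use Lemma 2.3. Then apply it once more to return to $\mathcal S'$. Since $\delta=O(N^{-1/3})$, we obtain
$$\big[G(\phi')\big(e_{jk}-\mu\phi'_{jk}-\partial_{jk}\mathcal A(\phi')\big)\big]'=\frac1{M'}\big[((\mu I+B)\nabla G(\phi'))_{jk}\big]'+O(\mathcal E_{p+3}).$$
Now sum over the choice of deleted spin. The sum of $e_{jk}-\mu\phi'_{jk}$ is exactly zero, by the definition of $\phi'$. This gives (4.4). ∎

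The next lemma removes the row sums and identifies the cubic term with a dilation. It applies to two choices of $F$:

- $F$ is a function of finitely many entries of $\phi$, with $|\nabla^lF|\le CN^{l/3}$ for $l\le3$. In this case put $\mathcal E=\mathcal E_4$.
- $F=1/n$. In this case put $\mathcal E=\mathcal E_4+1/N$.

**Lemma 4.4.** *For a regular system, the following hold.*

(a) *If $G$ has order $p$, then $[Gs_j]=O(\mathcal E_{p+2})$.*

(b) *$[F\bar s^2]$ and $[F\sum_js_j^2]$ are $O(\mathcal E)$.*

(c) *$\big[F(\Delta|\phi|^2+3LS_\lambda)+\phi\cdot\nabla F\big]=O(N\mathcal E)$.*

*Proof.* Let $\Sigma_j=\sum_{k\ne j}(\bar B\phi)_{jk}$. Direct summation gives
$$\Sigma_j=(n-2)\bar\alpha s_j+\Big(\bar\alpha+\frac{n-1}2\bar\gamma\Big)\bar s,\qquad\sum_j\Sigma_j=(n-1)\Big(2\bar\alpha+\frac n2\bar\gamma\Big)\bar s.\tag{4.5}$$
At $n=0$, the coefficient of $s_j$ in the first identity and that of $\bar s$ in the second both equal $-2\bar\alpha$.

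(a) By (2.3) and (4.4), $[G(\bar B\phi)_{jk}]=O(N\mathcal E_{p+2})$. Sum over the indices. The second identity in (4.5) bounds $[G\bar s]$, and the first then bounds $[Gs_j]$.

(b) Let $\mathsf L$ be the identity, or one of the maps given by $(\mathsf L\phi)_{jk}=\bar s$ and $(\mathsf L\phi)_{jk}=s_j+s_k$. Apply (4.4) with $p=1$ to the summands of $F\,(\mathsf L\phi)_{jk}$, and sum over $j<k$. This gives
$$\Big[F\,\mathsf L\phi\cdot\nabla\bar{\mathcal A}+\nabla F\cdot(I+\bar B/M)\mathsf L\phi+F\operatorname{Tr}\big((I+\bar B/M)\mathsf L\big)\Big]=O(N\mathcal E_4).\tag{4.6}$$
The trace is $\binom n2$ times a polynomial in $n$ with bounded coefficients. It contributes $0$ for the first choice of $F$, and $O(1)$ for the second. In both cases it is $O(N\mathcal E)$.

Suppose now that $\mathsf L$ is not the identity. Then every entry of $\mathsf L\phi$ and of $\bar B\mathsf L\phi$ is a combination of row sums. The entries of $N^{-1/3}\nabla F$ have order $0$. By (a), the second term in (4.6) is therefore $O(N^{1/3}\mathcal E_2)=O(N\mathcal E_4)$. The entries of $N^{-1}(\nabla\bar{\mathcal A}-\bar B\phi)$ are sums of functions of order $2$. Using (a) again, we get
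$$[F\,\mathsf L\phi\cdot\bar B\phi]=O(N\mathcal E).$$
For the two choices of $\mathsf L$, the product $\mathsf L\phi\cdot\bar B\phi$ equals $\frac12\bar s\sum_j\Sigma_j$ and $\sum_js_j\Sigma_j$. Now (4.5) gives the two estimates in turn.

(c) Take $\mathsf L=I$ in (4.6), and apply Euler's identity to each homogeneous term of (2.3). Parts (a) and (b) remove every term containing a row sum. Replacing each $\lambda_{\tau_i}$ by $\lambda$ costs $O(N^{2/3}\mathcal E_3)=O(N\mathcal E_4)$. ∎

### 4.4. Proof of Proposition 4.1

Let $\mathcal A$ be the action of the added spin. By (2.3) and Lemma 4.4, for either choice of $F$,
$$[F\mathcal A]=\Big(\frac\delta2-\frac{w\Delta}{3L}\Big)\big[F|\phi|^2\big]-\frac w{3L}[\phi\cdot\nabla F]+O(\mathcal E).\tag{4.7}$$
Averaging over the independent spin, and using $\mathbb Ee=0$, gives
$$\mathbb E\Big(\mathcal K+\frac{\mathcal K^2}2+\frac{\mathcal K^3}6\Big)=\mathcal A(\phi)+\binom n2\frac{\mathbb Ee_{12}^2}{2M'},\tag{4.8}$$
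up to a replica sum with summands $O(\omega^4)$. Part (a) follows from (4.3), (4.8), and (4.7) with $F=1/n$.

For (b), let $F(\phi)=f(L'^{1/3}\phi)$. By (4.1),
$$F(\phi')=F(\phi)+\frac1{M'}\nabla F(\phi)\cdot(e-\mu\phi)+O(N^{-4/3}).$$
Expand the first term by (4.2) with $d=4$. The last term in (4.8) vanishes at $n=0$, so the result is $[F]+[F\mathcal A]+O(\mathcal E_4)$.

The second term is $O(\omega^2)$. Its expansion with $d=2$ is
$$\frac1{M'}[\nabla F\cdot(\delta\phi+B\phi)]+O(\mathcal E_4).$$
This is $O(\mathcal E_4)$, by Lemma 4.4(a) and $\delta=O(N^{-1/3})$. Hence $\mathbb E\langle f(\Phi')\rangle'=[F]+[F\mathcal A]+O(\mathcal E_4)$.

Since $L'=L+w$ and $\Delta'=\Delta+\delta$,
$$F-\frac w{3L}\phi\cdot\nabla F=f(\Phi)+O(N^{-4/3}),\qquad\frac\delta2-\frac{w\Delta}{3L}=\frac{L^{2/3}}2(b'-b)+O(N^{-4/3}).$$
Substituting in (4.7) proves the expansion in (b), with $J=[f(\Phi)|\Phi|^2]$. The bound on $J$ is immediate. The bound on $J'-J$ follows from (4.1) and from (4.2) with $d=1$. ∎

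## 5. Construction of the overlap limit

### 5.1. Moment bounds

We first combine §3 and §4 to control $D$.

**Proposition 5.1.** *Uniformly over regular systems,*
$$D\le N^{o(1)},\qquad\mathcal E_2\le N^{-2/3+o(1)},\qquad\mathcal E_3\le N^{-1+o(1)},\qquad\mathcal E_4\le N^{-7/6+o(1)}.$$

*Proof.* Put $\bar D=D+\log^4N$. By Proposition 3.1(a), $x_*=o(1)$. Sum Proposition 3.1(c) over dyadic $x$ between $N^{-1/3}\log N$ and $x_*$, and use Proposition 3.1(b) beyond $x_*$. This gives
$$\mathcal E_2\le\frac{C\bar D}{N^{2/3}\log N},\qquad\mathcal E_3\le\frac{C\bar D\log N}N,\qquad\mathcal E_4\le\frac{Cx_*\bar D}N.\tag{5.1}$$
By Proposition 4.1(a), adding one spin multiplies $\bar D$ by at most $1+o(1)/N$.

Build a regular system one spin at a time, starting from a subsystem of fixed large size. Every intermediate system is regular, so $\bar D\le N^{o(1)}$. It follows that $x_*=N^{-1/6+o(1)}$, and (5.1) completes the proof. ∎

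### 5.2. Comparison of two critical models

**Proposition 5.2.** *Let $\mathcal S_0,\mathcal S_1$ be regular systems with sizes in $[N,2N]$, each made of a single type. Let $b_0,b_1$ be their values of $b$. For every test function with $\|f\|_{C^3}\le1$,*
$$\big|\mathbb E\langle f(\Phi)\rangle_{\mathcal S_0}-\mathbb E\langle f(\Phi)\rangle_{\mathcal S_1}\big|\le N^{o(1)}\big(N^{-1/6}+|b_0-b_1|\big).$$

*Proof.* Let $L_0,L_1$ and $w_0,w_1$ be the values of $L$ and $w$ in the two systems. For $\theta\in[0,1]$, define
$$L_\theta^{-1/3}=(1-\theta)L_0^{-1/3}+\theta L_1^{-1/3},\qquad n_0(\theta)=\frac{(1-\theta)L_\theta}{w_0},\qquad n_1(\theta)=\frac{\theta L_\theta}{w_1}.$$
Regard $n_0,n_1$ as the numbers of spins of the two types. This curve joins $\mathcal S_0$ to $\mathcal S_1$. It has length $O(N)$, and $n_0+n_1\asymp N$ along it. Its value of $b$ is
$$b_\theta=L_\theta^{1/3}\big((1-\theta)L_0^{-1/3}b_0+\theta L_1^{-1/3}b_1\big),$$
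which moves monotonically from $b_0$ to $b_1$.

Follow the curve, within bounded distance, by a lattice path of $O(N)$ steps. Each step adds or deletes one spin. After increasing $K$, all systems on the path are regular. At step $k$ we have $b^{(k)}=b_{\theta_k}+\eta_k$, where $\theta_k$ is nondecreasing and $|\eta_k|\le C/N$.

By Propositions 4.1(b) and 5.1, the difference to be estimated equals
$$\frac12\sum_k(b^{(k+1)}-b^{(k)})J_k+O(N^{-1/6+o(1)}),$$
where $|J_k|\le N^{o(1)}$ and $|J_{k+1}-J_k|\le N^{-1/3+o(1)}$. The increments of $b_{\theta_k}$ contribute at most $N^{o(1)}|b_0-b_1|$. By summation by parts, the increments of $\eta_k$ contribute at most $N^{-1/3+o(1)}$. ∎

### 5.3. Convergence

*Proof of Theorem 1.2 and of the convergence in Theorem 1.5.* Theorem 1.2 is the case of constant parameters, so we work under the assumptions of Theorem 1.5. The models are then regular systems. Sum Proposition 5.2 over dyadic scales and use (1.7). For all $N'\ge N$,
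$$\big|\mathbb E\langle f(\Phi^{N'})\rangle-\mathbb E\langle f(\Phi^N)\rangle\big|\le C_\varepsilon\|f\|_{C^3}N^{-1/6+\varepsilon}.\tag{5.2}$$

We claim that for every $\varepsilon>0$ and $x\ge2$,
$$\sup_N\mathbb E\langle\mathbb 1\{|\Phi^N_{12}|>x\}\rangle\le C_\varepsilon x^{-3+\varepsilon}.\tag{5.3}$$
For $N\le\lceil x^{18}\rceil$, this follows from Markov's inequality, since $\mathbb E\langle|\Phi_{12}^N|^3\rangle\le N^{o(1)}$. For larger $N$, use (5.2) to compare with size $\lceil x^{18}\rceil$. The test function is a smooth cutoff between the indicators of $\{|y|>x\}$ and $\{|y|>x-1\}$.

By (5.3), the arrays are tight and the squares of their entries are uniformly integrable. By (5.2), they converge in distribution to an exchangeable array $\Phi$, at the stated rate. Now take two sequences with the same $(\lambda,b)$, and let their critical points supply the two base types. Proposition 5.2 shows that their limits have the same law.

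Let $\nu_N=\langle\delta(\Phi^N_{12})\rangle$. Since $\mathbb E\nu_N$ is tight, the random measures $\nu_N$ are tight for the weak topology. Their joint moments
$$\mathbb E\prod_{l\le r}\nu_N(f_l)=\mathbb E\Big\langle\prod_{l\le r}f_l(\Phi^N_{2l-1,2l})\Big\rangle$$
converge. So $\nu_N$ converges in distribution to a random measure $\mathfrak P$, whose law is determined by that of $\Phi$.

Choose a Skorokhod coupling on a probability space $\Omega$. The quantile functions of $\nu_N$ converge almost everywhere on $\Omega\times(0,1)$ to that of $\mathfrak P$. By (5.3) they converge in $L^2$. Hence $\mathbb E\,\mathbb W_2^2(\nu_N,\mathfrak P)\to0$, which proves convergence in $\mathcal W_2$. ∎

### 5.4. Properties of the limit

*Proof of Theorem 1.4(a) and of the equations in Theorem 1.5.* Let $F(\phi)=f(L^{1/3}\phi)$, which has order $0$. By Lemma 4.4(a) and Proposition 5.1,
$$L^{1/3}[Fs_1]=O(N^{1/3}\mathcal E_2)\to0.$$
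This gives (1.4).

Next, take the alternating sum of (4.4), with $G=F$, over the four pairs in $\square$. The range of $\bar B$ consists of arrays of the form $x_j+x_k$, which $\square$ annihilates. So the terms containing $\bar B$ cancel. Also $\square\nabla s_j=0$. The last term in (2.3) therefore keeps its row sum, and by Lemma 4.4(a) it contributes $O(N\mathcal E_3)$. We obtain
$$\big[\square\nabla F+F\,(\Delta\,\square\phi+L\,\square\nabla S_\lambda)\big]=O(N\mathcal E_3)=O(N^{o(1)}).$$
From (1.6),
$$\square\nabla S_\lambda=\sum_{l\le n}(\phi_{1l}-\phi_{2l})(\phi_{3l}-\phi_{4l})+\lambda\,\square\phi^{\circ2}.$$
Divide by $L^{1/3}$ and pass to the limit, using (5.3). ∎

*Proof of Theorem 1.4(b) and (c).* Let $f$ depend on $r$ replicas, and let $j<k\le r$. Apply (1.5) with $r+2$ replicas and with $(1,2,3,4)$ relabeled as $(j,r+1,k,r+2)$. Then $\square\nabla f=\partial_{jk}f$, so
$$|\mathbb E\,\partial_{jk}f|\le C_r\|f\|_\infty.$$
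A finite measure whose distributional partial derivatives are finite measures is absolutely continuous. This proves the statement on densities.

Suppose that $\Phi'\overset d=c\,\Phi$. The existence of densities rules out $c=0$. Write (1.5) for $\Phi$ and for $c\,\Phi$, and eliminate the term containing $\sum^*_l$. This gives, for all test functions,
$$(c^3-1)\,\mathbb E[\square\nabla f]+c^3(\lambda-\lambda')\,\mathbb E[f\,\square\Phi^{\circ2}]=0.\tag{5.4}$$

Assume that $c\ne1$, and let $p$ be the density for six replicas. Put
$$U(\Phi)=\frac{c^3(\lambda-\lambda')}{3(c^3-1)}\sum_{j<k\le6}\Phi_{jk}^3.$$
Add the identities (5.4) for the labelings $(1,2,3,4)$ and $(1,5,3,6)$. The result says that $pe^{-U}$ has zero distributional derivative in the direction $\xi$ whose nonzero entries are
$$\xi_{13}=2,\qquad\xi_{24}=\xi_{56}=1,\qquad\xi_{14}=\xi_{23}=\xi_{16}=\xi_{35}=-1.$$
Since $\sum_{j<k}\xi_{jk}^3=6$, the restriction of $U$ to any line parallel to $\xi$ is either zero or a polynomial of degree three. So $e^U$ is not integrable on any such line. This forces $p=0$, a contradiction.

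Hence $c=1$. The polynomial $\square\Phi^{\circ2}$ is almost surely nonzero, so (5.4) gives $\lambda=\lambda'$. This proves (c).

Finally, (1.4) with $f=1$ shows that $\Phi$ is centered. By (c), $\Phi$ and $-\Phi$ have different laws, so $\Phi$ is not Gaussian. ∎

*Proof of Corollary 1.3.* The bound (5.3) gives $V_\lambda<\infty$ and convergence of all second moments. Theorem 1.4(b) gives $V_\lambda>0$. By truncation, (1.4) holds for $f=\Phi_{12}$ and for $f=\Phi_{23}$. These two choices give
$$\mathbb E\Phi_{12}^2=2\,\mathbb E\Phi_{12}\Phi_{13},\qquad2\,\mathbb E\Phi_{12}\Phi_{13}=3\,\mathbb E\Phi_{12}\Phi_{34}.$$
Since $\mathbb E\Phi_{12}=0$, we conclude that $\mathsf{Var}\langle\Phi^N_{12}\rangle\to\mathbb E\Phi_{12}\Phi_{34}=V_\lambda/3$. ∎
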